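# Necessity of majorants in the selection of linear estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of a vector in $\mathbb R^N$ under an arbitrary monotone semi-norm and ask which monotone risk bounds can be attained. If the noise is only known to be sub-Gaussian, a bound is attainable, up to absolute constants, if and only if it is a majorant of the Gaussian noise. It is then attained by selection from the projection estimators. For exactly Gaussian noise the same criterion holds in problems with level symmetry of Besov type, and for $\ell_p$-losses with $p\le2$ or $p=\infty$. It holds up to a factor $(\log^*N)^{1/p}$ for $2<p<\infty$, and up to a factor $(\ln N)^{1/3}$ for general monotone semi-norms. Both factors are sharp in order. We deduce minimax risks and criteria for adaptation on scales of solid classes.

**Key words.** linear estimators, majorant, oracle inequality, adaptive minimax estimation, lower bounds, sub-Gaussian noise.

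## 1. Introduction

Consider the statistical experiment generated by the observation
$$Y=f+\eta,\qquad f\in\mathbb R^N,\quad N\ge2 .$$
Let $\ell$ be a semi-norm and let $q\ge1$. Write $\|Z\|_{(q)}=(\mathbf E|Z|^q)^{1/q}$. The risk of an estimator $\hat f$ is
$$\mathcal R_\eta[\hat f;f]=\big\|\ell(\hat f(f+\eta)-f)\big\|_{(q)} .$$
We study two models.

*Example 1 (Gaussian noise).* Here $\eta=\xi$. Throughout the paper $\xi$ is a standard Gaussian vector. This is the white noise model written in a basis and rescaled.

*Example 2 (sub-Gaussian noise).* The law of $\eta$ is an unknown element of the class $\mathcal G$ defined by
$$\mathbf E e^{\langle u,\eta\rangle}\le e^{\|u\|_2^2/2}\qquad\forall u\in\mathbb R^N .$$
The coordinates may be dependent. The risk is $\mathcal R_{\mathcal G}=\sup_{\eta\in\mathcal G}\mathcal R_\eta$.

Goldenshluger and Lepski [11] reduced selection from a commutative family of linear estimators to finding a *majorant*, that is, a uniform upper function for the semi-norms of the stochastic errors. Each majorant yields an oracle inequality, and hence minimax and adaptive upper bounds. Their theorem does not say whether some other method can do better. Lower bounds have to be supplied separately in each problem.

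In this paper we prove a converse: *every attainable monotone risk bound is itself a majorant*, up to factors that we determine. The semi-norm is assumed to be monotone in the absolute values of the coordinates. The converse bears on three standard questions.

**Oracle inequalities.** In Example 2, a monotone risk bound achieved by any estimator is also achieved, up to an absolute constant, by an explicit majorant-based selection from the projection estimators (Theorem 1).

**Minimax approach.** In Example 2, the minimax risk on any solid set $F$ is equivalent, up to absolute constants, to
$$\Omega(F)=\Big\|\sup\big\{\ell(x):\ x\in F,\ |x_i|\le|\xi_i|\ \ \forall i\big\}\Big\|_{(q)} .\tag{1}$$
In Example 1 the minimax risk can be smaller. The largest possible ratio is of order $(\ln N)^{1/3}$ over all monotone norms, and of order $(\log^*N)^{1/p}$ for the $\ell_p$-norm, $2<p<\infty$ (Theorems 3 and 4, with sharpness proved for $q=1$). Here $\log^*N$ is the number of logarithms needed to bring $N$ down to at most $1$.

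**Minimax adaptive estimation.** In Example 2 we obtain a necessary and sufficient condition for adaptation on any scale of solid classes. In Example 1, if the classes and the loss have level symmetry of Besov type, the two-point obstruction of Lepski [12] is the only obstruction (Theorem 2 and Corollary 3). The scale need not be nested, and its size is not restricted.

General characterizations of this kind are known for special losses. They use metric entropy for quadratic loss [5], and moduli of continuity for linear functionals [10], [7]. We claim no novelty for quadratic loss taken alone; for model selection under that loss see [6], [1], [8]. Sufficient conditions for adaptation under general losses go back to [13].

The closest predecessor of (1) is the modulus of Donoho, Johnstone, Kerkyacharian and Picard [9], who also consider solid classes and monotone losses. In place of $|\xi_i|$ they use the constant $\sqrt{2\ln N}$, which in general determines the risk only up to a logarithmic factor. Such factors are exactly what decides whether adaptation is possible. Our proofs use ideas from the theory of spread measures [2], [3], [14], [15], which are credited where they occur.

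Section 2 introduces risk bounds. In Section 3 we define majorants and show that Gaussian majorants remain valid for sub-Gaussian noise. Section 4 contains the selection rule and the main results, and Section 5 gives applications.

## 2. Linear estimators and risk bounds

Absolute values, inequalities, products, minima $\wedge$ and integer parts of vectors are taken coordinate-wise. For $S\subseteq\{1,\dots,N\}$, the vector $x_S$ equals $x$ on $S$ and zero elsewhere.

**Definition 1.** A function $g$ on $\mathbb R^N$ is *monotone* if $|x|\le|y|$ implies $g(x)\le g(y)$. A nonempty set $F$ is *solid* if $y\in F$ and $|x|\le|y|$ imply $x\in F$.

**From now on $\ell$ is monotone.** Examples are weighted $\ell_p$-norms and the Besov and Triebel–Lizorkin norms of wavelet coefficients. The latter include, up to equivalence, the $L_p$-norms with $1<p<\infty$.

By Jensen's inequality, $\mathbf E\,\ell(V)\ge\ell(\mathbf E|V|)$ for a random vector $V$. By the Hahn–Banach theorem, for each $x\ge0$ there is $u\ge0$ with
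$$\langle u,x\rangle=\ell(x),\qquad \langle u,|y|\rangle\le\ell(y)\quad\forall y.\tag{2}$$

**Definition 2.** A *risk bound* is a monotone function $\rho:\mathbb R^N\to[0,\infty]$ with $\rho(0)<\infty$. It is *$\mathcal G$-attainable* if some estimator satisfies $\mathcal R_{\mathcal G}[\hat f;f]\le\rho(f)$ for all $f$. It is *$\xi$-attainable* if the same holds with $\mathcal R_\xi$.

*Example 3 (linear estimators).* Commuting symmetric smoothers have the form $\hat f_\lambda=\lambda Y$, $\lambda\in\Lambda\subseteq\mathbb R^N$, in a common eigenbasis; cf. [11, Examples 5 and 6]. If $\ell$ is monotone in that basis, then for $\delta\ge0$
$$\rho_\Lambda(f)=\delta+\inf_{\lambda\in\Lambda}\big\{\ell((1-\lambda)f)+\|\ell(\lambda\xi)\|_{(q)}\big\}\tag{3}$$
is a risk bound. The expression in braces lies between $\mathcal R_\xi[\hat f_\lambda;f]$ and $2\mathcal R_\xi[\hat f_\lambda;f]$. Thus an oracle inequality is the statement that a multiple of $\rho_\Lambda$ is attainable.

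*Example 4 (scales of classes).* Let $F_s$ be solid sets and let $\psi_s$ be numbers with $\psi_*=\inf_s\psi_s>0$. An estimator has risk at most $\psi_s$ on every $F_s$ exactly when it attains
$$\rho(f)=\inf\{\psi_s:\ f\in F_s\},\qquad \inf\emptyset=\infty .\tag{4}$$

## 3. Majorants

### 3.1. Definition

For a risk bound $\rho$ put
$$\Phi_\rho(y)=\sup_{|x|\le|y|}[\ell(x)-\rho(x)]_+=\sup_{x\in\mathbb R^N}\big[\ell(|x|\wedge|y|)-\rho(x)\big]_+ .$$
The function $\Phi_\rho$ is monotone. The second expression shows that it is Lipschitz and that
$$\ell(|x|\wedge|y|)\le\rho(x)+\Phi_\rho(y).\tag{5}$$

**Definition 3.** A risk bound $\rho$ is a *majorant* if $\|\Phi_\rho(\xi)\|_{(q)}\le\rho(0)$.

If $\rho$ is a majorant, so is $c\rho$ for every $c\ge1$.

*Remark 1.* Take a family of projection estimators $Y_S$, $S\in\mathcal S$, numbers $M(S)>0$, and $\rho(f)=\min_S\{\ell(f_{S^c})+M(S)\}$. Then
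$$\Phi_\rho(\xi)=\max_{S\in\mathcal S}[\ell(\xi_S)-M(S)]_+ .$$
So Definition 3 is the $\delta$-majorant condition of [11, Definition 5] with $\delta=\min_SM(S)$, written for single errors rather than for pairs.

### 3.2. Majorants for sub-Gaussian noise

The function $\Phi_\rho$ need not be convex, so the usual comparison of sub-Gaussian and Gaussian suprema does not apply to it directly. We use a combinatorial lemma instead.

Part (a) below is a form of the Park–Pham theorem on selector processes [15]. We include its proof, which follows the truncation argument of Bednorz, Martynek and Meller [3]. Part (b) uses the extraction of a maximal core, as in [2].

Let $E$ be a finite set. Let $W\subseteq E$ contain each $e$ independently with probability $p_e\in(0,1)$. Let $\mathcal F$ be a family of subsets of $E$, and let each $S\in\mathcal F$ carry weights $u_S(e)\ge0$ that vanish outside $S$. A set $V\subseteq E$ is *good* if
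$$\sum_{e\in V}u_S(e)\ge\tfrac12\sum_{e\in E}u_S(e)\quad\text{for some }S\in\mathcal F,$$
and *bad* otherwise.

**Lemma 1.** *Let $\alpha$ be a measure on $\mathcal F$, and write $\alpha_T=\alpha\{S:S\supseteq T\}$.*

*(a) If $\alpha(\mathcal F)=1$ and $\alpha_T\le\prod_{e\in T}(p_e/16)$ for all $T$, then $\mathbf P(W\text{ is good})\ge2/3$.*

*(b) If $\alpha_T\le\prod_{e\in T}(p_e^2/16)$ for all $T$, then $\mathbf P(W\text{ is good})\ge\frac23\alpha(\mathcal F)$.*

*Proof.* (a) Let $V$ be bad and $S\in\mathcal F$. The piecewise linear function
$$g_{S,V}(\varepsilon)=\sum_{e\in V}(u_S(e)\wedge\varepsilon)-\tfrac12\sum_{e\in E}(u_S(e)\wedge\varepsilon),\qquad\varepsilon\ge0,$$
vanishes at $0$ and is negative for large $\varepsilon$. Let $\varepsilon(S,V)$ be the last point where it is nonnegative, and put $H(S,V)=\{e:u_S(e)>\varepsilon(S,V)\}$. Just to the right of this point the slope is negative. It equals $|H\cap V|-|H|/2$, so
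$$|H(S,V)\setminus V|>|H(S,V)|/2 .$$

Consider all $S'\in\mathcal F$ with $H(S',V)\setminus V\subseteq S$; the set $S$ is one of them. Choose one that minimizes $(j,t)=(|H(S',V)|,\,|H(S',V)\setminus V|)$ lexicographically. Call $T=H(S',V)\setminus V$ a *fragment for $V$* of type $(j,t)$. Then $1\le t\le j<2t$, and every member of $\mathcal F$ contains a fragment for $V$.

We claim that, for given $Z,j,t$, there are at most $2^j$ pairs $(V,T)$ in which $V$ is bad, $T$ is a fragment for $V$ of type $(j,t)$, and $V\cup T=Z$. Fix one such pair $(V_0,T_0)$. Write $T_0=H_0\setminus V_0$, where $H_0=H(S_0,V_0)\subseteq Z$ has $j$ elements, and put $\varepsilon_0=\varepsilon(S_0,V_0)$.

Let $(V,T)$ be any other such pair. Both $V$ and $V_0$ are obtained from $Z$ by removing $t$ elements. The elements of $T_0$ have the largest possible value $\varepsilon_0$ of $u_{S_0}\wedge\varepsilon_0$. Hence
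$$g_{S_0,V}(\varepsilon_0)\ge g_{S_0,V_0}(\varepsilon_0)\ge0 .$$
It follows that $H(S_0,V)\subseteq H_0\subseteq Z$, and so $H(S_0,V)\setminus V\subseteq T$. Thus $S_0$ was a competitor in the choice of $T$. Minimality gives first $H(S_0,V)=H_0$ and then $H_0\setminus V=T$. So $T\subseteq H_0$, which proves the claim.

For each bad $V$ we have $1\le\sum_T\alpha_T$, the sum being over the fragments for $V$. Multiply by $\mathbf P(W=V)$, use $\mathbf P(W=V)\prod_{e\in T}p_e\le\mathbf P(W=V\cup T)$, and sum over $V$. By the claim,
$$\mathbf P(W\text{ is bad})\le\sum_{t\ge1}16^{-t}\sum_{j<2t}2^j\le\sum_{t\ge1}4^{-t}=\frac13 .$$

(b) Assume $\alpha(\mathcal F)>0$, and let $A$ maximize $\alpha_A/\prod_{e\in A}(p_e/16)$. Comparison with the empty set gives
$$\alpha(\mathcal F)\le\prod_{e\in A}p_e=\mathbf P(A\subseteq W).$$
By maximality, the law of $S\setminus A$ given $S\supseteq A$ satisfies the assumption of (a) on $E\setminus A$. Hence $W\setminus A$ is good for the restricted weights with probability at least $2/3$. This event is independent of $\{A\subseteq W\}$, and together they imply that $W$ is good. ∎

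**Lemma 2.** *If $\rho$ is a majorant, then $\|\Phi_{30\rho}(\eta)\|_{(q)}\le15\rho(0)$ for every $\eta\in\mathcal G$.*

*Proof.* Since $\mathbf E(1\wedge|\xi_1|)\ge1/2$, Jensen's inequality and (5) give
$$\ell(|x|\wedge1)\le2\,\mathbf E\,\ell(|x|\wedge|\xi|)\le4\rho(x).$$
Put $z=\lfloor|\eta|/5\rfloor$. If $|x|\le|\eta|$, then $|x|\le5(|x|\wedge1)+5(|x|\wedge z)$. Applying (5) with $2\rho$ to the second term, we obtain
$$\Phi_{30\rho}(\eta)\le5\,\Phi_{2\rho}(z).\tag{6}$$

Identify $z$ with the set $\{(i,z_i):z_i\ge1\}$. For integers $j\ge1$ put
$$p_{(i,j)}=\mathbf P(j\le|\xi_1|<j+1)\ge e^{-3j^2}.$$
Chernoff's inequality and a union bound over signs give, for $j_i\ge1$,
$$\mathbf P(z_i=j_i\ \ \forall i\in I)\le\prod_{i\in I}2e^{-25j_i^2/2}\le\prod_{i\in I}p_{(i,j_i)}^2/16 .$$

Fix $t\ge0$ and an integer $n$. Let $E=\{1,\dots,N\}\times\{1,\dots,n\}$. Let $\mathcal F$ consist of the integer vectors $0\le z'\le n$ with $\Phi_{2\rho}(z')>2t$, and let $\alpha$ be the law of $z$ restricted to $\mathcal F$. For each $z'\in\mathcal F$ choose $0\le x\le z'$ with $\ell(x)>2\rho(x)+2t$. Take $u$ from (2), and give the element $(i,z'_i)$ the weight $u_ix_i$.

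Let $M_i$ be the largest $j$ with $(i,j)\in W$, or $0$ if there is none. The $M_i$ are independent and $\mathbf P(M_i\ge j)\le\mathbf P(|\xi_i|\ge j)$. So we may couple $W$ and $\xi$ with $M\le|\xi|$.

If $W$ is good, then for one of the chosen vectors $x$ there is a set $I$ with $x_I\le M\le|\xi|$ and
$$\ell(x_I)\ge\langle u,x_I\rangle\ge\ell(x)/2>\rho(x_I)+t .$$
Thus $\Phi_\rho(\xi)>t$. Apply Lemma 1(b) and let $n\to\infty$ to get
$$\mathbf P(\Phi_{2\rho}(z)>2t)\le\tfrac32\,\mathbf P(\Phi_\rho(\xi)>t).$$
Hence $\|\Phi_{2\rho}(z)\|_{(q)}\le3\rho(0)$, and (6) completes the proof. ∎

## 4. Selection rule and main results

### 4.1. Selection rule

Given a risk bound $\rho$, put
$$\operatorname{pen}(x)=\sup_y\{\ell(|x|\wedge|y|)-\Phi_\rho(y)\}.$$
This function is monotone and continuous. It does not exceed $\rho$, and (5) remains true with $\operatorname{pen}(x)$ in place of $\rho(x)$. Define
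$$\hat R_S=\Phi_\rho(Y_{S^c}/2)+\operatorname{pen}(Y_S/2),\qquad \hat S=\arg\min_{S\subseteq\{1,\dots,N\}}\hat R_S,\qquad \hat f_\rho=Y_{\hat S},$$
with ties broken in a fixed order. As in [11], the first term measures by how much the residual exceeds the majorant, and the second accounts for the stochastic error. We make no claim about the cost of computing $\hat S$.

**Lemma 3.** *For all $f$ and all values of $\eta$, $\ \ell(\hat f_\rho-f)\le5[\rho(f)+\Phi_\rho(\eta)]$.*

*Proof.* Put $U=\operatorname{pen}(f)+\Phi_\rho(\eta)$ and $S_*=\{i:|f_i|\ge|\eta_i|\}$. Then $|Y_{S_*}|/2\le|f|$ and $|Y_{S_*^c}|/2\le|\eta|$, so $\hat R_{\hat S}\le\hat R_{S_*}\le U$. Next,
$$|Y_{\hat S}-f|\le|f|\wedge|\eta|+2\big(\tfrac12|Y_{\hat S}|\wedge|\eta|\big)+2\big(|f|\wedge\tfrac12|Y_{\hat S^c}|\big).$$
Indeed, where $\hat S$ and $S_*$ agree, the error equals $|f_i|\wedge|\eta_i|$. On $\hat S\setminus S_*$ it equals $|\eta_i|\le|f_i|+|Y_i|$, and there $|f_i|\le|\eta_i|$ and $|Y_i|/2\le|\eta_i|$. The case of $S_*\setminus\hat S$ is symmetric. Applying (5) with $\operatorname{pen}$ to the three terms gives the bound $3U+2\hat R_{\hat S}\le5U$. ∎

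### 4.2. Sub-Gaussian noise

**Theorem 1.** *Let $\ell$ be a monotone semi-norm, $q\ge1$, and $\rho$ a risk bound.*

*(i) If $\rho$ is a majorant, then $\mathcal R_{\mathcal G}[\hat f_{30\rho};f]\le225\rho(f)$ for all $f$.*

*(ii) If $\rho$ is $\mathcal G$-attainable, then $8\rho$ is a majorant.*

*Proof.* Part (i) follows from Lemmas 2 and 3.

For (ii), choose a measurable vector $x=x(|\xi|)$ with $0\le x\le|\xi|$ as follows. Take $x=0$ if $\Phi_{4\rho}(\xi)=0$. Otherwise require
$$\ell(x)-4\rho(x)>\tfrac12\Phi_{4\rho}(\xi).$$
Such a choice exists because the second supremum defining $\Phi_{4\rho}$ runs over an equi-Lipschitz family, and can therefore be restricted to a countable subfamily. In both cases $\rho(x)\le\ell(x)/4+\rho(0)$.

Put $f=\operatorname{sign}(\xi)\,x$. The signs are independent of $|\xi|$, so
$$\mathbf Ee^{\langle u,f\rangle}=\mathbf E\prod_i\cosh(u_ix_i)\le\mathbf E\prod_i\cosh(u_i\xi_i)=e^{\|u\|_2^2/2}.$$
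Thus the law of $f$ belongs to $\mathcal G$.

Let $f'$ be an independent copy of $f$, and apply an estimator attaining $\rho$ to $Y=f+f'$. Either summand may be regarded as the signal and the other as the noise. By Jensen's inequality and the triangle inequality,
$$\|\ell(x)\|_{(q)}\le\|\ell(f-f')\|_{(q)}\le2\big\|\ell(x)/4+\rho(0)\big\|_{(q)} .$$
The left side is finite, so it is at most $4\rho(0)$. It remains to note that $\Phi_{8\rho}(\xi)\le\Phi_{4\rho}(\xi)\le2\ell(x)$. ∎

### 4.3. Gaussian noise

Part (i) of Theorem 1 covers Gaussian noise. The converse needs new arguments, because the noise can no longer be chosen to imitate the signal. Below, $\mathbf P_f$ is the law of $f+\xi$ and $L_f=d\mathbf P_f/d\mathbf P_0$. Recall that $\mathbf E_0L_fL_{f'}=e^{\langle f,f'\rangle}$.

**Lemma 4.** *Let $\rho$ be $\xi$-attainable. Take disjoint sets of coordinates (cells) of sizes $d_m$, and numbers $\mu_m$ with $\mu_m^2\le\frac12\ln(2d_m)$. Let $f$ have one entry $\pm\mu_m$ in the $m$-th cell, with independent uniform positions and signs, and let all other entries be zero. Then $\mathbf E\,\ell(f)\le14\,\mathbf E\rho(f)$. In particular,*
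$$\ell(|x|\wedge1)\le28\rho(x)\qquad\forall x.\tag{7}$$

*Proof.* Draw $f'$ from the posterior law of $f$ given $Y$. The pairs $(f,Y)$ and $(f',Y)$ have the same law, so $\mathbf E\,\ell(f-f')\le2\,\mathbf E\rho(f)$.

The posterior factorizes over the cells. In a cell with parameters $d$ and $\mu\ne0$ there are $2d$ hypotheses $\theta$, with posterior probabilities $\pi_\theta(Y)$. By the Cauchy–Schwarz inequality, $f'$ and $f$ agree on this cell with probability
$$\frac1{2d}\sum_\theta\mathbf E_0[L_\theta\pi_\theta]\le\big(e^{\mu^2}/2d\big)^{1/2}\le2^{-1/4}<\frac67 .$$
By symmetry the same probability is obtained conditionally on $f$. Hence $\mathbf E(|f-f'|\mid f)\ge|f|/7$, and Jensen's inequality gives the first assertion. For (7), take cells of size one and $\mu_i=(|x_i|\wedge1)/2$. ∎

Suppose that the coordinates are partitioned into *levels* of sizes $n_j$, and put $\kappa=\sum_jn_j^{-2}$. A function or a set is *level-symmetric* if it is invariant under permutations within the levels. Besov sequence norms and Besov bodies are level-symmetric, and so are their anisotropic and mixed analogues. For dyadic levels, $\kappa$ is bounded independently of $N$.

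Let $w$ be the vector whose $m$-th entry in a level of size $n$ is $w_m=\sqrt{\ln(en/m)}$. These weights are familiar from sparse estimation [4].

**Theorem 2.** *Let the monotone semi-norm $\ell$ and the risk bound $\rho$ be level-symmetric. Consider the conditions*
$$\ell(x)\le A\rho(x)\qquad\text{for all }|x|\le w,\tag{8}$$
$$\ell(x)\le A\big[\rho(x)+\rho(0)\exp(\|x\|_2^2/q)\big]\qquad\text{for all }x.\tag{9}$$
*(i) If $\rho$ is $\xi$-attainable, then (8) and (9) hold with $A=300$.*

*(ii) If (8) and (9) hold, then $9Ae^{\kappa}\rho$ is a majorant.*

*Proof.* (i) Let $|x|\le w$. In a level of size $n$, let $x_m^*\le w_m$ be the decreasing rearrangement of $|x|$. Put $M=\max(1,\lfloor n/4\rfloor)$, and for $m\le M$ put
$$d_m=\lfloor\sqrt{n/m}\rfloor,\qquad\mu_m=x_m^*/3 .$$
Then $\sum_md_m\le n$ and $\mu_m^2\le[1+2\ln(2d_m)]/9\le\frac12\ln(2d_m)$. Apply Lemma 4 with these cells in all levels.

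Every realization of $f$ satisfies $\rho(f)\le\rho(x)$. Since $n\le7M$, the vector $|x|$ is a sum of seven vectors, each dominated by a level-wise permutation of $3|f|$. Hence $\ell(x)\le21\,\mathbf E\,\ell(f)\le294\rho(x)$, which is (8).

Condition (9) comes from the two-point argument of [12]. Suppose that $\ell(x)>4\rho(x)$ and that $\hat f$ attains $\rho$. By Markov's inequality, the event $D=\{\ell(\hat f)>\ell(x)/2\}$ has $\mathbf P_x(D)\ge1/2$. Therefore
$$\tfrac14\le e^{\|x\|_2^2}\,\mathbf P_0(D)\le e^{\|x\|_2^2}\big(2\rho(0)/\ell(x)\big)^q ,$$
and so $\ell(x)\le8\rho(0)\exp(\|x\|_2^2/q)$.

(ii) In each level let $k$ be the last rank with $\xi_k^*>6w_k$, or $k=0$ if there is none. Mark the $k$ largest coordinates of $|\xi|$ in that level, and let $I$ be the set of all marked coordinates.

The levels are independent. For a level of size $n$, a union bound over the marked set shows that its factor in $\mathbf E\exp(\|\xi_I\|_2^2/8)$ is at most
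$$1+\sum_{k=1}^n\binom nk\mathbf E\big[e^{\chi_k^2/8};\ \chi_k^2>36kw_k^2\big]\le1+\sum_{k=1}^ne^{kw_k^2}\,2^{k/2}e^{-9kw_k^2/2}\le1+\sum_{k=1}^ne^{-3kw_k^2}.$$
Since $kw_k^2\ge\max\{k,\ln(en)\}$, this is at most $1+n^{-2}$. Thus $\mathbf E\exp(\|\xi_I\|_2^2/8)\le e^\kappa$.

Now let $|x|\le|\xi|$. The vector $|x_{I^c}|/6$ is dominated by a level-wise permutation of $w$. Apply (8) to it, and apply (9) to $x_I/3$. This gives
$$\ell(x)\le9A\rho(x)+3A\rho(0)\exp\big(\|\xi_I\|_2^2/(9q)\big).$$
Hence $\|\Phi_{9A\rho}(\xi)\|_{(q)}\le3Ae^\kappa\rho(0)$. ∎

We now drop all symmetry assumptions on $\rho$.

**Theorem 3.** *Let $q\ge1$ and let the risk bound $\rho$ be $\xi$-attainable. Then $\Gamma\rho$ is a majorant, where*

*(i) $\Gamma=C$ if $\ell=\|\cdot\|_p$ with $1\le p\le2$ or $p=\infty$;*

*(ii) $\Gamma=C_p(\log^*N)^{1/p}$ if $\ell=\|\cdot\|_p$ with $2<p<\infty$;*

*(iii) $\Gamma=C(\ln(eN))^{1/3}$ for every monotone semi-norm $\ell$.*

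*Here $C$ is an absolute constant and $C_p$ depends only on $p$.*

The main step is a converse with absolute constants for a trimmed version of $\ell$. For an integer vector $z\ge0$ with support $S$, put
$$\ell^\circ(z)=\min\Big\{\ell(z_{S\setminus T}):\ T\subseteq S,\ \ \sum_{i\in T}z_i^2\le\sum_{i\in S}e^{-z_i^2}\Big\}.$$
Let $a_i$ be independent with $\mathbf P(a_i=j)=2^{-j}$, $j\ge1$. Given $a$, let $W$ contain each coordinate $i$ independently with probability $e^{-6a_i^2}$. Put $X=a_W$.

**Lemma 5.** *If $\rho$ is $\xi$-attainable, then $\Psi=\max_z[\ell^\circ(z)-8\rho(z)]_+$ satisfies $\|\Psi\|_{(q)}\le16\rho(0)$. The maximum is over integer vectors $0\le z\le X$.*

*Proof.* We use a truncated second moment bound for a posterior sample, as in [14]. An extra atom at zero makes this bound valid for each signal separately.

Condition on $a$. Let $f=f(W)$ be a maximizer if $\Psi>0$, and let $f=0$ otherwise. Then
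$$\Psi\le\ell^\circ(f),\qquad \rho(f)\le\ell^\circ(f)/8+\rho(0).\tag{10}$$
Let $\pi$ be the law of $f$; it has finite support. Put $\nu=\pi+\delta_0$ and $Z=\sum_f\nu(f)L_f$, so that $Z\ge1$. Define
$$Q(f,f')=\nu(f)\nu(f')\,\mathbf E_0[L_fL_{f'}/Z]\le\nu(f)\nu(f')e^{\langle f,f'\rangle}.$$
Both marginals of $Q$ equal $\nu$. Insert the inequality $\ell(f-f')\le\ell(\hat f-f)+\ell(\hat f-f')$ under $\mathbf E_0$, where $\hat f$ attains $\rho$. This gives
$$\sum_{f,f'}Q(f,f')\,\ell(f-f')^q\le2^q\sum_f\nu(f)\rho(f)^q .\tag{11}$$

Fix $f$ with support $S$, and put $s=\sum_{i\in S}e^{-f_i^2}$. Call $f'$ *close* to $f$ if $\sum_{i\in S\cap\operatorname{supp}f'}f_i^2>s$. The zero vector is not close. If $f'$ is not close, then $\ell(f-f')\ge\ell^\circ(f)$.

Let $f'=f(W')$, where $W'$ is a copy of $W$, and put $U=\sum_{i\in S\cap W'}a_i^2$. Then $\langle f,f'\rangle\le U$. Since $U$ is an integer, closeness implies $U\ge\max(1,s)$. Moreover,
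$$\mathbf Ee^{2U}\le\exp\Big(\sum_{i\in S}e^{-4a_i^2}\Big)\le\exp(e^{-3}s).$$
Consequently
$$\sum_{f'\text{ close}}Q(f,f')\le\nu(f)\exp\big(-\max(1,s)+e^{-3}s\big)\le\nu(f)/2 .$$

So the left side of (11) is at least $\frac12\mathbf E\,\ell^\circ(f)^q$. Together with (10), this yields
$$\|\ell^\circ(f)\|_{(q)}\le4\big(\|\rho(f)\|_{(q)}+\rho(0)\big)\le\tfrac12\|\ell^\circ(f)\|_{(q)}+8\rho(0).$$
The assertion follows conditionally on $a$, and hence unconditionally. ∎

*Proof of Theorem 3.* For an integer vector $z\ge0$, let $V(z)$ be the maximum of $\ell^\circ(z')$ over integer vectors $0\le z'\le z$. Suppose that, for some $G\ge1$ and all such $z$,
$$\ell(z)\le G\,[\ell(z\wedge1)+V(z)].\tag{12}$$
For integers $j\ge1$ we have $\mathbf P(X_i\ge j)\ge e^{-7j^2}\ge\mathbf P(|\xi_i|\ge4j)$. We may therefore couple $X$ and $\xi$ so that $\lfloor|\xi|/4\rfloor\le X$.

For $|x|\le|\xi|$ put $z=\lfloor|x|/4\rfloor$. Then $|x|\le4z+4(|x|\wedge1)$ and $V(z)\le8\rho(x)+\Psi$. By (7) and (12),
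$$\ell(x)\le256\,G\rho(x)+4G\Psi .$$
Lemma 5 now shows that $256\,G\rho$ is a majorant. It remains to find $G$. Below, $T$ denotes any set admissible in the definition of $\ell^\circ$.

(i) If $p\le2$, then
$$\sum_{i\in T}z_i^p\le\sum_{i\in T}z_i^2\le|S|/e\le\|z\|_p^p/e ,$$
so $G=2$ is allowed. If $p=\infty$, keep only a largest coordinate of $z$. Then $T$ must be empty, so $G=1$ is allowed.

(ii) Put $b_0=1$ and $b_{m+1}=\max\{b_m+1,\ e^{2(b_m-1)/p}\}$, and stop at the first $m_*$ with $b_{m_*}>\ln N$. Once $b_m$ exceeds a constant depending on $p$, we have $b_{m+2}\ge e^{b_m}$. Hence $m_*+1\le C_p\log^*N$.

Divide the support of $z$ into the bands $\{b_m\le z_i^2<b_{m+1}\}$, $m<m_*$, and the last band $\{z_i^2\ge b_{m_*}\}$. We claim that $\ell^\circ(z_B)\ge\|z_B\|_p/2$ for each band $B$. There are three cases.

- In the last band, $\sum_{i\in B}e^{-z_i^2}<1$, so $T$ is empty.
- If $b_{m+1}=b_m+1$, then $z$ is constant on $B$, and $|T|\le|B|/e$.
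- Otherwise $z_i^p\le e^{b_m-1}$ on $B$ and $|T|\le e^{-b_m}|B|$, so $\sum_{i\in T}z_i^p\le|B|/e$.

Some band has $\|z_B\|_p^p\ge\|z\|_p^p/(m_*+1)$. Thus $G=2(m_*+1)^{1/p}$ is allowed.

(iii) Put $L=\ln(eN)$ and $A_t=\{i:t\le z_i<2t\}$. With $t$ running over the powers of two in $[L^{1/3},L^{1/2}]$,
$$z\le2L^{1/3}(z\wedge1)+\sum_t2t\,\mathbf 1_{A_t}+z_{\{z_i^2>L\}}.$$
For the last vector $T$ is empty, so its semi-norm is at most $V(z)$.

Fix $t$ with $\ell(\mathbf 1_{A_t})>0$, and take $u$ from (2) for $x=\mathbf 1_{A_t}$. Write $u(B)=\sum_{i\in B}u_i$. Discard the $i\in A_t$ with $u_i<\max_{A_t}u/(2N)$; they carry at most half of $u(A_t)$. Divide the remaining coordinates into at most $1+4\ln(2N)/t^2\le5L/t^2$ sets, on each of which $u$ varies by a factor of at most $e^{t^2/4}$. One of these sets $B$ satisfies
$$u(B)\ge t^2\ell(\mathbf 1_{A_t})/(10L).$$
For the vector $t\mathbf 1_B\le z$ we have $|T|\le e^{-t^2}|B|$, so $u(T)\le e^{-3t^2/4}u(B)\le u(B)/2$. Hence $V(z)\ge t\,u(B)/2$, which gives
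$$t\,\ell(\mathbf 1_{A_t})\le20Lt^{-2}V(z).$$
Summation over $t$ proves (12) with $G=55L^{1/3}$. ∎

### 4.4. Sharpness

The unbounded factors in Theorem 3 are caused by a real effect. In Gaussian noise, the energy of a weak signal can be detected even when its support cannot be found. The location of that energy can then reveal the support of another part of the signal.

**Theorem 4.** *Let $q=1$, and write $\varphi(F)=\inf_{\hat f}\sup_{f\in F}\mathcal R_\xi[\hat f;f]$.*

*(i) For $\ell=\|\cdot\|_p$ with $2<p<\infty$ and all large $N$, there is a solid $F\subset\mathbb R^N$ with $\Omega(F)\ge c_p(\log^*N)^{1/p}\varphi(F)>0$.*

*(ii) For all large $N$, there are a weighted $\ell_1$-norm and a solid $F\subset\mathbb R^N$ with $\Omega(F)\ge c(\ln N)^{1/3}\varphi(F)>0$.*

*Here $c>0$ is absolute and $c_p>0$ depends only on $p$.*

The bound $\rho$ equal to $2\varphi(F)$ on $F$ and to $\infty$ elsewhere is $\xi$-attainable. If $\Gamma\rho$ is a majorant, then $\Omega(F)\le4\Gamma\varphi(F)$. So the orders in Theorem 3(ii) and (iii) cannot be improved.

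*Proof.* **Construction.** Fix $p\in[1,\infty)$ and a large integer $J$, and put $\theta=J^{-2}$. For $j=1,\dots,J$ take numbers $\mu_j>0$ and integers $k_j$, and put
$$d_j=\lceil e^{3\mu_j^2}\rceil,\qquad h_j=1+\sum_{i>j}k_i\ln d_i .$$
Assume that, for a large absolute constant $C_0$,
$$\mu_j^p\ge J,\qquad k_j\ge C_0J^8d_jh_j .\tag{13}$$
Write $[n]=\{1,\dots,n\}$. The coordinates form $J$ layers, the $j$-th layer being $[k_j]\times[8J^2]\times[d_j]$. Let $x^{(j)}$ be the part of $x$ in layer $j$, and put
$$\ell(x)^p=\sum_{j=1}^J\frac{\|x^{(j)}\|_p^p}{k_j\mu_j^p}.$$

Let $\omega=(\omega_1,\dots,\omega_J)$ with $\omega_j\in[d_j]^{k_j}$, and put $v_j=(\omega_{j+1},\dots,\omega_J)$. There are at most $e^{h_j}$ possible values $v$ of $v_j$. Assign to each a word $\gamma_{j,v}\in[8J^2]^{k_j}$, so that the words of distinct values agree in at most $\theta k_j/2$ places. Random words have this property with positive probability. Indeed, a given pair fails with probability at most $(e/4)^{\theta k_j/2}$, which is less than $e^{-2h_j}$ by (13).

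In layer $j$ define
$$B_j(v)=\{(m,\gamma_{j,v}(m),r):\ m\in[k_j],\ r\in[d_j]\},$$
$$S_j(\omega)=\{(m,\gamma_{j,v_j}(m),\omega_j(m)):\ m\in[k_j]\}\subset B_j(v_j).$$
Let $F$ consist of all $f$ such that, for some $\omega$, $|f^{(j)}|\le\mu_j\mathbf 1_{S_j(\omega)}$ for every $j$. Note that $v_j$ determines $S_i(\omega)$ for all $i>j$.

**Lower bound on $\Omega(F)$.** Choose $\omega_J,\omega_{J-1},\dots,\omega_1$ in this order. Let $\omega_j(m)$ point to the largest $|\xi_i|$ among the $d_j$ coordinates available to it. The noise in layer $j$ is independent of $v_j$, and $\mathbf P(|\xi_1|\ge\mu_j)\ge1/d_j$. So each of these maxima is at least $\mu_j$ with probability at least $1/2$.

Put $x_i=\mu_j$ at the chosen coordinates where this happens, and $x_i=0$ elsewhere. Then $x\in F$, $|x|\le|\xi|$, $\ell(x)^p\le J$ and $\mathbf E\,\ell(x)^p\ge J/2$. Hence
$$\Omega(F)\ge J^{1/p}/2 .$$

**Upper bound on $\varphi(F)$.** Put $D_j(v)=\sum_{i\in B_j(v)}(Y_i^2-1)$. Let $j_*$ be the first layer with $\max_vD_j(v)\ge\theta k_j\mu_j^2$, and let $\hat v$ be a maximizer there. In each layer $j>j_*$, estimate $f$ on the support indicated by $\hat v$ by $Y$ clipped to $[-\mu_j,\mu_j]$. Estimate all other coordinates by zero. If $j_*$ does not exist, put $\hat f=0$. For $f\in F$ we always have $\ell(\hat f-f)^p\le2^pJ$.

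Fix $f\in F$ and a corresponding $\omega$. The standard maximal inequalities for chi-square and Gaussian variables give
$$\mathbf E\max_v\big|D_j(v)-\|f_{B_j(v)}\|_2^2\big|\le C\big(\sqrt{k_jd_jh_j}+h_j+\mu_j\sqrt{k_jh_j}\big)\le C'\sqrt{k_jd_jh_j}.$$
By (13) and Markov's inequality, with probability at least $1-1/J$ these deviations are at most $\theta k_j\mu_j^2/4$ in all layers. Suppose that this event occurs.

For $v\ne v_j$ we have $\|f_{B_j(v)}\|_2^2\le\theta k_j\mu_j^2/2$, so $D_j(v)$ is below the threshold. Thus $\hat v=v_{j_*}$ whenever $j_*$ exists. The layers contribute to $\ell(\hat f-f)^p$ as follows.

- For $j<j_*$, or for all $j$ if $j_*$ does not exist, $\|f^{(j)}\|_2^2\le2\theta k_j\mu_j^2$. Hence $\|f^{(j)}\|_p^p\le\mu_j^{p-1}\sqrt{k_j}\,\|f^{(j)}\|_2\le\sqrt{2\theta}\,k_j\mu_j^p$. These layers contribute at most $\sqrt2$ in total.
- Layer $j_*$ contributes at most $1$.
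- The layers $j>j_*$ contribute at most $\sum_j\|\xi_{S_j(\omega)}\|_p^p/(k_j\mu_j^p)$. By (13), this has mean at most $\mathbf E|\xi_1|^p$.

The complementary event adds at most $2^p$ to the mean. Therefore $\varphi(F)\le C_p$. Also $\varphi(F)>0$ by (7).

**Choice of parameters.** For (ii), take $p=1$, $\mu_j=J$ and, successively for $j=J,\dots,1$, $k_j=\lceil C_0J^8d_jh_j\rceil$. Then $h_{j-1}\le e^{CJ^2}h_j$, so the number of coordinates is at most $e^{C'J^3}$.

For (i), take $\mu_j^p=M_j$, where
$$M_1=J,\qquad M_{j+1}=\big\lceil(5C_0J^9d_jM_j)^{p/(p-2)}\big\rceil .$$
Put $P=M_1\cdots M_{J+1}$ and $k_j=P/M_j$. Then $\ell=P^{-1/p}\|\cdot\|_p$. Since $\ln d_i\le4M_i^{2/p}$, we have $h_j\le5JP\,M_{j+1}^{2/p-1}$, and (13) follows.

Furthermore, $M_{j+1}\le\exp(C_pM_j)$, and the number of coordinates is at most $\exp(C_pM_{J+1})$. For large $J$, the $\log^*$ of this number is therefore less than $4J$.

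In both cases take the largest $J$ for which the construction fits into $\mathbb R^N$, and let $F$ vanish on the unused coordinates. ∎

## 5. Some applications

### 5.1. Oracle inequalities

For a family of diagonal linear estimators as in Example 3, let $c_\Lambda$ be the infimum of all $c$ for which $c\rho_\Lambda$ is a majorant. By Theorem 1, the best constant $C$ in the oracle inequality $\mathcal R_{\mathcal G}[\hat f;f]\le C\rho_\Lambda(f)$, over all estimators, lies between $c_\Lambda/8$ and $225c_\Lambda$. For projection estimators the converse can be stated in the terms of [11].

**Corollary 1.** *Let $\ell$ be monotone. Suppose that an estimator has $\mathcal G$-risk at most $r(S)<\infty$ on all vectors supported by $S$, for every $S$ in a family $\mathcal S$. Then*
$$\Big\|\max_{S\in\mathcal S}\,[\ell(\xi_S)-8r(S)]_+\Big\|_{(q)}\le8\min_{S\in\mathcal S}r(S).$$
*If the assumption holds only in Gaussian noise, the same is true with $\Gamma$ from Theorem 3 in place of $8$.*

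*Proof.* Apply Theorem 1(ii), or Theorem 3, to $\rho(x)=\inf\{r(S):S\in\mathcal S,\ \operatorname{supp}x\subseteq S\}$. ∎

### 5.2. Minimax estimation

**Corollary 2.** *For every solid $F$, every monotone $\ell$ and every $q\ge1$,*
$$\Omega(F)/16\le\inf_{\hat f}\sup_{f\in F}\mathcal R_{\mathcal G}[\hat f;f]\le225\,\Omega(F).$$
*The minimax risk in Gaussian noise lies between $\Omega(F)/(2\Gamma)$ and $225\,\Omega(F)$, with $\Gamma$ from Theorem 3.*

*Proof.* Let $\zeta_F$ be the supremum inside (1). If $\rho=r$ on $F$ and $\rho=\infty$ elsewhere, then $\Phi_\rho(\xi)=[\zeta_F-r]_+$. So $\rho$ is a majorant if $r\ge\Omega(F)$, and only if $r\ge\Omega(F)/2$. Now apply Theorems 1 and 3. ∎

### 5.3. Adaptive minimax estimation

Apply Theorem 1 to the bound (4). In sub-Gaussian noise, the rates $\psi_s$ can be achieved simultaneously on a scale of solid classes, up to a constant factor, if and only if
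$$\Big\|\sup_s\,[\zeta_{F_s}-C\psi_s]_+\Big\|_{(q)}\le C\psi_*$$
for some constant $C$. The two constants control each other up to absolute factors.

Under level symmetry the criterion is also exact in Gaussian noise, and it becomes explicit. Let $\varphi_s$ be the Gaussian minimax risk on $F_s$, and put
$$m_s(t)=\sup\{\ell(x):\ x\in F_s,\ \|x\|_2\le t\},\qquad t_s^2=q\ln(e\psi_s/\psi_*).$$

**Corollary 3.** *Let the monotone semi-norm $\ell$ and the solid classes $F_s$ be level-symmetric with respect to one partition. Then*
$$\inf_{\hat f}\ \sup_s\ \sup_{f\in F_s}\frac{\mathcal R_\xi[\hat f;f]}{\psi_s}\ \asymp\ \sup_s\frac{\varphi_s+m_s(t_s)}{\psi_s},$$
*with constants depending only on $\kappa$.*

*Proof.* Let $\rho$ be given by (4). Suppose that $c\rho$ is $\xi$-attainable. Then $\varphi_s\le c\psi_s$. Condition (9) for $c\rho$ gives $m_s(t_s)\le300(1+e)c\psi_s$.

Conversely, suppose that the right side is less than $c$. Applying Theorem 2(i) to each class separately gives (8) for $\rho$ with $A=300c$.

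To check (9), let $x\in F_s$ and $t=\|x\|_2$. If $t\le t_s$, then $\ell(x)\le c\psi_s$. If $t>t_s$, then $(t_s/t)x\in F_s$. Since $t_s^2\ge q$,
$$\ell(x)\le c\psi_s\,t/t_s\le c\psi_s\exp\{(t^2-t_s^2)/q\}\le c\psi_*e^{t^2/q}.$$
Taking the infimum over the classes containing $x$ proves (9). Theorem 2(ii) and Theorem 1(i) complete the proof. ∎

In particular, take $\psi_s=\varphi_s$, and assume that $\varphi_*=\inf_s\varphi_s>0$. Along any sequence of such problems with bounded $\kappa$, an optimally adaptive estimator exists if and only if
$$\sup_s\ \varphi_s^{-1}\,m_s\Big(\sqrt{q\ln(e\varphi_s/\varphi_*)}\Big)=O(1).$$
When it exists, it can be obtained by selection from the projection estimators.
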